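# Table-wise optimal treatment-effect estimation on large alphabets takes exponentially many auxiliary records

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ complete records $(X,A,Y)$ and $m$ further records $(X,A)$ from one population, with $X\in[d]$, binary $A$ and $Y$, and a fixed overlap level $0<\epsilon<1/2$. With $N=n+m$, the minimax mean-squared risk for the average treatment effect is known to have order
$$r(n,m,d)=\min\Big\{1,\ \frac1n+\frac{d^2}{N^2\log^2(en)}\Big\}.$$
This rate is set by the worst treatment–covariate table. We ask whether one estimator can match, at every table, an oracle that knows the table up to a relabeling of its cells. Both are judged by their worst case over outcome regressions. For the best ratio $\Gamma(n,m)$ of the two risks, uniformly over alphabets and tables, we prove
$$c\Big(\frac n{\log(eN)}\Big)^{2/3}\le\Gamma(n,m)\le C\Big(1+\frac n{\log(eN)}\Big).$$
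The lower bound holds for all sample sizes and the upper bound for $m\ge n^5$. The ratio is therefore bounded exactly when $m$ grows at least exponentially in $n$. When $\log N=n^{o(1)}$, adaptation fails almost completely. We construct two families of tables, each admitting risk $n^{-1+o(1)}$, on whose union every estimator has risk at least $n^{-o(1)}r(n,m,d)$.

## 1 Introduction

Outcome-free records show how treatment was assigned, and one expects a large supply of them to reveal which adjustment a study needs. The source paper [S] determines their worst-case value when the confounder takes $d$ values: the minimax risk has order $r(n,m,d)$. That rate cannot be lowered uniformly. It can, however, be very pessimistic for a particular treatment–covariate table. A constant propensity, for example, permits risk $O(1/n)$ for every $d$.

This paper determines when the worst-case guarantee can be upgraded to optimality at each table. The benchmark $R^*(Q)$ is the smallest risk at the table $Q$ among estimators that ignore the names of the cells. The estimator in this benchmark may be tailored to $Q$. Theorem 5 shows that, for fixed overlap, a single estimator can stay within a constant factor of $R^*(Q)$ for all alphabets and tables if and only if
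$$\liminf_{n\to\infty}\frac{\log N}{n}>0 .$$

The upper bound comes from a weighting estimator. It searches the tables compatible with the observed count frequencies and selects weights that work well for one of them. Theorem 2 shows that, for $m\ge n^5$, these weights lose at most a factor $C(1+n/\log(eN))$ at the true table.

The lower bounds come from two families of tables that are easy separately but cannot be told apart. A construction with two scales of cell sizes gives the exponential requirement in Theorem 3. A construction with many scales gives Theorem 4. For any $\delta>0$, large $n$, and $\log N\le n^{\gamma(\delta)}$, it produces two estimators with risk $O(n^{-1+\delta})$ on their respective families. If $d\ge Nn^{\delta}$, no procedure is uniformly consistent on both families. For every $d$, and $\log N=n^{o(1)}$, it follows that the estimator of [S] already has the best possible ratio to the benchmark up to a factor $n^{o(1)}$.

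Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results, Section 5 explains the estimator, and Section 6 interprets the examples. Appendices A–D contain the proofs.

## 2 Related work

Zeng, Balakrishnan, Han and Kennedy (2024) proved the lower bound of order $1/n+d^2/(n\log n)^2$ for $m=0$ and $d\lesssim n\log n$. A matching estimator is reported by Tan and Syrgkanis (2026), and [S] treats all $m$. These results maximize over tables. From Zeng et al. and [S] we borrow the device of matching moments along a line of cell probabilities that narrowly misses the origin. Factorial lifts and Poisson moment matching follow Jiao et al. (2015) and Wu and Yang (2016).

The relabeling oracle is standard in compound decision theory and distribution estimation. Orlitsky and Suresh (2015) and Valiant and Valiant (2016) compete with it at vanishing additive cost on every alphabet. In closeness testing, competition with a symmetric oracle costs a polynomial increase in sample size (Acharya et al., 2012). Here the additive cost can remain constant for every polynomial number of auxiliary records.

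Cai and Low (2004) show how a linear functional can be much harder to estimate on a union of classes than on each class. Our duality step is an instance of the arguments of Donoho and Liu (1991) and Polyanskiy and Wu (2019). Choosing weights by worst-case bias and variance follows the minimax linear approach (Armstrong and Kolesár, 2021; Hirshberg and Wager, 2021). Gauss quadrature is a familiar tool for mixture problems (Wu and Yang, 2020). The new ingredients are the transfer of weights between tables in Lemma 4 and the multiscale construction in Lemma 6.

| Work | Target | Benchmark | Conclusion |
|---|---|---|---|
| [S] | Treatment effect | Worst table | Risk of order $r(n,m,d)$ |
| [S], Theorem 5 | Treatment effect | Known table, fixed $n,d$ | Reached as $m\to\infty$ |
| Orlitsky–Suresh; Valiant–Valiant | Distribution | Relabeling oracle | Vanishing regret |
| This paper | Treatment effect | Relabeling oracle, all $d$ | Bounded ratio iff $\log N\gtrsim n$ |

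## 3 Model and experiment

Throughout, $n\ge1$, $m\ge0$, $d\ge2$ and $N=n+m$. The overlap level $\epsilon\in(0,1/2)$ is fixed. Positive constants $c,C$ may change between lines and depend only on $\epsilon$, unless stated otherwise.

**Definition 1 (Tables and target).** For a law $P$ on $[d]\times\{0,1\}^2$, put
$$s_{ax}=P(X=x,A=a),\qquad p_x=s_{0x}+s_{1x},\qquad \mu_{ax}=P(Y=1\mid X=x,A=a).$$
Its table is $Q=(s_{ax})$. The class $\mathcal Q_d$ consists of the tables with $s_{ax}\ge\epsilon p_x$ for all $a,x$. The target is $\tau(P)=\sum_xp_x(\mu_{1x}-\mu_{0x})$. It is the average treatment effect under consistency and conditional exchangeability.

**Assumption 1 (Sampling).** We observe $n$ independent records from $P$ and, independently, $m$ independent records from its table $Q\in\mathcal Q_d$.

**Definition 2 (Risk at a table).** For an estimator $T$, let
$$\operatorname{Risk}(T,Q)=\sup_{P\text{ with table }Q}E_P(T-\tau(P))^2 .$$

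This is the experiment of [S]. Theorem 4 there states that, for all $n,m,d$,
$$c\,r(n,m,d)\le\inf_T\sup_{Q\in\mathcal Q_d}\operatorname{Risk}(T,Q)\le C\,r(n,m,d).\tag{1}$$

**Definition 3 (Benchmark and ratio).** An estimator is *symmetric* if its value is unchanged when one permutation of $[d]$ is applied to all covariates in both samples. Define
$$R^*(Q)=\inf_{T\text{ symmetric}}\operatorname{Risk}(T,Q),\qquad 
\Gamma(n,m,d)=\inf_T\sup_{Q\in\mathcal Q_d}\frac{\operatorname{Risk}(T,Q)}{R^*(Q)},$$
and $\Gamma(n,m)=\sup_d\Gamma(n,m,d)$. The second infimum is over all estimators.

## 4 Main results

The first statement identifies the benchmark with an oracle risk and gives the range of the ratio.

**Theorem 1 (Relabeling benchmark).** For every $Q\in\mathcal Q_d$,
$$R^*(Q)=\inf_T\max_{Q'\text{ a relabeling of }Q}\operatorname{Risk}(T,Q').$$
Every estimator has $\operatorname{Risk}(T,Q)\ge c/n$. Consequently
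$$c/n\le R^*(Q)\le C\,r(n,m,d),\qquad 1\le\Gamma(n,m,d)\le Cn\,r(n,m,d).$$

The estimator uses the following notation. Let $K_x=(K_{0x},K_{1x})$ be the auxiliary counts in cell $x$. For a count pair $k$, write $|k|=k_0+k_1$, and let $\mathbf 1_a$ be the unit vector of arm $a$. Put $\theta_x=(ms_{0x},ms_{1x})$. Let $\operatorname{Po}(k;\theta)$ be the mass function of two independent Poisson variables with mean vector $\theta$, and let $E_x$ be expectation under $\operatorname{Po}(\cdot\,;\theta_x)$. Define
$$\phi_a^Q(k)=\sum_xs_{ax}\operatorname{Po}(k;\theta_x),\qquad 
\hat\phi_a(k)=\frac{k_a+1}{m}\,\#\{x:K_x=k+\mathbf 1_a\}.$$

**Algorithm 1 (Table-adaptive weights).** For $m\ge1$, set $L=\max\{1,\min\{n,\lfloor(\log m)/40\rfloor\}\}$ and
$$w_a(k)=\frac{|k|+1}{k_a+1},\qquad \iota_a(k)=1\{k_a=0,\ |k|\le L\}.$$
Let $\mathcal V$ be the set of functions $v$ of a count pair that vanish for $|k|>L$ and satisfy $|v|\le L^2$. Define
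$$B_a(Q,v)=\sum_x\big|s_{ax}E_xv-s_{1-a,x}E_x\iota_a\big|+L^{-1/2}\Big(\sum_kv(k)^2\phi_a^Q(k)\Big)^{1/2}.$$

1. Let $\hat{\mathcal Q}$ contain the tables $Q'\in\mathcal Q_d$ with $|\phi_b^{Q'}(k)-\hat\phi_b(k)|\le m^{-1/8}$ for both arms $b$ and all $|k|\le3L$.
2. For each arm $a$, let $(\hat Q_a,\hat v_a)$ minimize $B_a$ over the compact set $\hat{\mathcal Q}\times\mathcal V$. Take $\hat v_a=0$ if this set is empty.
3. Return $\hat\tau$, the projection onto $[-1,1]$ of
$$\frac1n\sum_{i=1}^n(2A_i-1)Y_i\,(w_{A_i}+\hat v_{A_i})(K_{X_i}).$$

**Theorem 2 (Table-wise upper bound).** If $m\ge n^5$, then for every $d$ and every $Q\in\mathcal Q_d$,
$$\operatorname{Risk}(\hat\tau,Q)\le C\Big(1+\frac n{\log(eN)}\Big)R^*(Q).$$

The next result shows that the comparison of $n$ with $\log N$ is intrinsic.

**Theorem 3 (Exponential converse).** For all $n$ and $m$,
$$\Gamma(n,m,d)\ge c\Big(\frac n{\log(eN)}\Big)^{2/3}\ \text{ if }d\ge nN,\qquad 
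\Gamma(n,m,d)\ge \frac{c\sqrt n}{\log(eN)}\ \text{ if }d\ge N.$$

When $\log N$ is at most a small power of $n$, individually easy tables carry almost the whole difficulty in (1).

**Theorem 4 (Two easy families).** Fix $\delta\in(0,1)$. There are positive $\gamma,n_0,c,C$, depending only on $\epsilon$ and $\delta$, with the following property. If $n\ge n_0$ and $\log N\le n^\gamma$, then for every $d$ there are nonempty sets $\mathcal Q_+,\mathcal Q_-\subset\mathcal Q_d$ and symmetric estimators $T_+,T_-$ such that
$$\sup_{Q\in\mathcal Q_\pm}\operatorname{Risk}(T_\pm,Q)\le Cn^{-1+\delta},\qquad 
\inf_T\sup_{Q\in\mathcal Q_+\cup\mathcal Q_-}\operatorname{Risk}(T,Q)\ge cn^{-\delta}r(n,m,d).$$
If $d\ge Nn^\delta$, the last lower bound can be replaced by $c$.

These bounds determine two sequence regimes.

**Theorem 5 (Adaptation frontier).** Let $m_n\ge0$ and $d_n\ge2$ be sequences, and put $N_n=n+m_n$.

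- **(Bounded ratio.)** $\sup_n\Gamma(n,m_n)<\infty$ if and only if $\liminf_n(\log N_n)/n>0$.
- **(Near-maximal ratio.)** If $\log N_n=n^{o(1)}$, then $\Gamma(n,m_n,d_n)=n^{1-o(1)}r(n,m_n,d_n)$ and $\Gamma(n,m_n)=n^{1-o(1)}$.

## 5 The table-adaptive estimator

The inverse-count weight $w_a$ is the baseline used in [S]. Its bias comes from cells in which the auxiliary sample contains no record from arm $a$. The correction $v$ targets that bias. The first term of $B_a$ measures the remaining bias in the worst case over outcome regressions, and the second penalizes variance.

The statistics $\hat\phi_a$ are Good–Turing estimates (Good, 1953). They do not reveal the propensities of very small cells, so the bias of given weights need not be estimable. We avoid estimating it. The bias of the selected weights exceeds that of the oracle's weights by at most the weighted distance between their Poisson means. The difference of these means is a smooth function of $\sqrt{\theta_x}$. Polynomials of degree $L$ resolve this coordinate at scale $L^{-1/2}$, and their weighted averages can be estimated from $e^{CL}$ records. Matching the outcome noise $n^{-1/2}$ leads to $L\asymp n$.

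**Proof roadmap.** Lemmas 1 and 2 control the counts. Lemma 3 converts the oracle risk into good weights, and Lemma 4 transfers weights between compatible tables. For the converse, Lemmas 5 and 6 build two distributions of cell sizes. Lemma 7 turns them into families of tables.

## 6 Interpretation and extensions

The simplest example shows why $\log N$ matters. Measure the treated mass of a cell as $\xi/N$, and consider the two laws
$$\tfrac14\delta_h+\tfrac34\delta_{3h}\qquad\text{and}\qquad\tfrac34\delta_{2h}+\tfrac14\delta_{4h}\tag{2}$$
for $\xi$. They have the same first two moments and different means of $h/\xi$. Under either law, a weight that is linear in the count removes the bias, at variance $O(1/(nh))$.

The two laws call for different weights, and their third moments would tell them apart. That evidence can be erased by adding a fraction $O((h\log N)^3)$ of cells with $\xi$ mostly of order $1/\log N$. These cells add only $O(h\log N)$ to the oracle's bias. When the rare cells have constant total mass, both oracle errors vanish for $1/n\ll h\ll1/\log N$. This window closes only when $\log N$ reaches order $n$.

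A rule that selects between $T_+$ and $T_-$ is itself an estimator, so the lower bound in Theorem 4 applies to it. This covers selection by balance diagnostics, by cross-validation, or by any other use of the two samples. The obstruction also occurs where consistent estimation is possible. At $d=N$, Theorem 3 shows that a bounded ratio requires $\log N\gtrsim\sqrt n$.

The known-marginal limit in [S] holds with $d$ fixed. It cannot be uniform in $d$, because $\sup_d r(n,m,d)=1$. Theorem 2 supplies a uniform counterpart up to constants: enough auxiliary records are as good as knowing the table up to relabeling.

**Limitations and future work.** The bounded regime and the regime $\log N=n^{o(1)}$ are determined here. Between them, the general bounds have exponents $2/3$ and $1$, and the exact order remains open. Overlap is fixed, and the benchmark is a worst case over outcome regressions. Algorithm 1 proves attainability, and we make no claim about its computational cost.

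# Appendices

We use $\mathsf H^2(f,g)=\sum(\sqrt f-\sqrt g)^2$. This quantity is subadditive over products, and $\mathrm{TV}\le\mathsf H$. For product Poisson laws, $\mathsf H\le\|\sqrt\theta-\sqrt{\theta'}\|_2$. Three further standard facts are used.

- **Two-point bound.** $\max_\pm E_\pm(T-\tau_\pm)^2\ge(\tau_+-\tau_-)^2(1-\mathrm{TV})/8$, where TV is the distance between the two laws of $T$.
- **Efron–Stein.** If $\Psi$ is a symmetric function of $j$ independent, identically distributed records and $\Psi'$ omits the last record, then $\operatorname{Var}\Psi\le jE(\Psi-\Psi')^2$.
- **Chebyshev growth.** A real polynomial of degree at most $j$ that is bounded by one on $[0,1]$ is bounded by $(4y)^j$ at $y\ge1$.

## A Upper-bound ingredients

In this appendix $m\ge n^5$ and $n$ exceeds a constant, so $m$ and $L$ are large. Fix an arm $a$, and write
$$s_x=s_{ax},\qquad s'_x=s_{1-a,x},\qquad\lambda_x=mp_x,$$
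$$\rho_x(Q,v)=s_xE_xv-s_x'E_x\iota_a,\qquad\|v\|_Q^2=\sum_xs_xE_xv^2 .$$
Thus $B_a(Q,v)=\sum_x|\rho_x(Q,v)|+\|v\|_Q/\sqrt L$.

**Lemma 1 (Count concentration).** If $|k|\le20\log m$ and $|c_x|\le p_x$, then
$$E\Big(\sum_xc_x\big[1\{K_x=k\}-\operatorname{Po}(k;\theta_x)\big]\Big)^2\le\frac C{\sqrt m},\qquad 
E\big(\hat\phi_a(k)-\phi^Q_a(k)\big)^2\le \frac C{\sqrt m}.$$

*Proof.* If $p_x>m^{-3/4}$, Chernoff's bound makes both $\Pr(K_x=k)$ and $\operatorname{Po}(k;\theta_x)$ at most $C/m$. By Jensen's inequality, these cells contribute $O(1/m)$ in mean square.

For every other cell, Le Cam's Poisson approximation bounds the difference of the two probabilities by $mp_x^2\le m^{-1/2}$. Adding one record changes the sum over these cells by at most $m^{-3/4}$. Efron–Stein gives the first claim.

The mean of $\hat\phi_a(k)$ is $\sum_xs_x\Pr(K_x'=k)$, where $K'$ counts $m-1$ records. The same comparison, with error $mp_x^2+p_x$ on the small cells, bounds the bias by $Cm^{-1/2}$. Adding a record changes $\hat\phi_a(k)$ by at most $(k_a+1)/m$, which controls the variance. ∎

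**Lemma 2 (Inverse-count weights).** For each occupied cell,
$$s_xE_xw_a=p_x-s_x'e^{-ms_x},\qquad 0\le e^{-ms_x}-E_x\iota_a\le(1+\epsilon)^{-L},$$
and $E_xw_a^2$ and $Ew_a(K_x)^2$ are at most $C$. For any $\mu_x\in[0,1]$,
$$E\Big(\sum_x\mu_x\{s_xw_a(K_x)-p_x+s_x'E_x\iota_a\}\Big)^2\le C/L.$$

*Proof.* For $Z\sim\mathrm{Bin}(j,u)$ and a positive integer $i$,
$$E\frac{j+1}{Z+1}=\frac{1-(1-u)^{j+1}}u,\qquad E(Z+1)^{-i}\le\frac{i!}{((j+1)u)^i}.\tag{3}$$
Condition on the total count, with $u=s_x/p_x\ge\epsilon$. This gives the Poisson mean and both second-moment bounds. It also gives $s_xEw_a(K_x)=p_x-s_x'(1-s_x)^m$.

Next,
$$e^{-ms_x}-E_x\iota_a=e^{-ms_x}\Pr\{\mathrm{Poi}(ms'_x)>L\}\le e^{-ms_x+\epsilon ms_x'}(1+\epsilon)^{-L}\le(1+\epsilon)^{-L}.$$
Since $|e^{-ms}-(1-s)^m|\le1/m$, the sum in the last claim has mean $O(1/L)$.

Adding a record to a cell changes $w_a(k)$ by at most $(|k|+1)/(k_a+1)^2$. For counts from $m-1$ records, two applications of (3) bound the mean square of this change by $C/(mp_x)^2$. Efron–Stein therefore bounds the variance of the sum by $Cm\sum_xp_x^3/(mp_x)^2=C/m$. ∎

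The next lemma shows that weights in $\mathcal V$ can compete with every symmetric estimator.

**Lemma 3 (Weights from the oracle).** $\min_{v\in\mathcal V}B_a(Q,v)\le C\sqrt{nR^*(Q)/L}$.

*Proof.* Write $R=R^*(Q)$, so that $nR\ge c$ by Theorem 1. Since $B_a(Q,0)\le1$, we may assume $nR\le L$.

1. *Duality.* Put $\mathcal X=\{x:\lambda_x\le2L\}$ and $H=20\log m$. For $x\in\mathcal X$, the event $|k|>H$ has probability at most $1/m$ under both the actual and the Poisson count laws. Define
$$\varphi(k)=\sum_{x\in\mathcal X}s_x\operatorname{Po}(k;\theta_x),\qquad\|w\|_{\mathcal X}^2=\sum_kw(k)^2\varphi(k),$$
$$b=\inf_w\Big\{\sum_{x\in\mathcal X}|p_x-s_xE_xw|+n^{-1/2}\|w\|_{\mathcal X}\Big\},$$
where $w$ ranges over functions supported on $|k|\le H$. The expression in braces is the maximum of
$$\sum_{x\in\mathcal X}u_x(p_x-s_xE_xw)+n^{-1/2}\sum_{|k|\le H}z(k)\sqrt{\varphi(k)}\,w(k)$$
over $\|u\|_\infty\le1$ and $\|z\|_2\le1$. The minimax theorem lets us exchange the infimum and this maximum. The inner infimum is finite only when the coefficient of $w$ vanishes. Hence some $u\in[-1,1]^{\mathcal X}$ satisfies
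$$\sum_{x\in\mathcal X}u_xp_x=b,\qquad\sum_{|k|\le H}\frac{\Delta(k)^2}{\varphi(k)}\le\frac1n,\qquad\Delta(k):=\sum_{x\in\mathcal X}u_xs_x\operatorname{Po}(k;\theta_x),$$
with $0/0=0$.

2. *Testing.* Let $P_\pm$ have table $Q$ and regressions $\mu_{ax}=(1\pm u_x/4)/2$ on $\mathcal X$. Set all other regressions to $1/2$. The two targets differ by $b/4$.

   Let $T$ be symmetric. After averaging over orderings of the auxiliary records, we may assume that $T$ uses them only through $K=(K_x)$. Reduce each labeled record to $Z_i=(K_{X_i},A_i,Y_i)$ if $X_i\in\mathcal X$, and keep $Z_i=(X_i,A_i,Y_i)$ otherwise.

   If no two labeled records share a cell of $\mathcal X$, then $T$ is determined by $(K,Z_1,\dots,Z_n)$. Indeed, two such samples with the same reduction differ by a permutation of $\mathcal X$ that preserves $K$. A shared cell has probability at most $2Ln^2/m$.

   Given $K$, the $Z_i$ are independent with a common law $\tilde f_\pm$. Let $f_\pm$ be the law obtained by replacing each $1\{K_x=k\}$ with $\operatorname{Po}(k;\theta_x)$. Lemma 1 gives $E\,\mathrm{TV}(\tilde f_\pm,f_\pm)\le CH^2m^{-1/4}$. The laws $f_\pm$ differ only at the points $(k,a,y)$, where they equal $\{\varphi(k)\pm(2y-1)\Delta(k)/4\}/2$. Since $|\Delta|\le\varphi$,
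$$\mathsf H^2(f_+,f_-)\le\sum_k\frac{\Delta(k)^2}{8\varphi(k)}\le\frac1{8n}+\frac1{8m}.$$
   The two laws of $T$ are thus at total variation distance at most
$$\tfrac12+CnH^2m^{-1/4}+4Ln^2/m\le\tfrac34 .$$
   The two-point bound yields $b\le C\sqrt R$.

3. *Localization.* Choose $w$ whose objective in step 1 is at most $C\sqrt R$. By Lemma 2, $\|w-w_a\|_{\mathcal X}\le C\sqrt{nR}$. Put $\chi(k)=(1-|k|/L)_+$ and $\tilde v=\chi(w-w_a)$. For $x\in\mathcal X$,
$$\rho_x(Q,\tilde v)=s_x\operatorname{Cov}_x(\chi,w-w_a)+(E_x\chi)(s_xE_xw-p_x)+s_x'\{e^{-ms_x}E_x\chi-E_x\iota_a\}.$$
   Here $\operatorname{Var}_x\chi\le\lambda_x/L^2\le2/L$. The last braces are at most $\lambda_xe^{-\epsilon\lambda_x}/L+(1+\epsilon)^{-L}\le C/L$ in absolute value. Cauchy–Schwarz and $L\le n$ give
$$\sum_{x\in\mathcal X}|\rho_x(Q,\tilde v)|+L^{-1/2}\|\tilde v\|_{\mathcal X}\le C\sqrt{nR/L}.$$
   Set $v=\tilde v\,1\{|\tilde v|\le L^2\}$, which belongs to $\mathcal V$. This truncation adds at most $\|\tilde v\|^2_{\mathcal X}/L^2\le C/L$. For $x\notin\mathcal X$, the Poisson probability of $|k|\le L$ is at most $e^{-L/4}$. These cells add at most $CL^2e^{-L/8}$ to $B_a(Q,v)$. ∎

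**Lemma 4 (Transfer between tables).** Suppose $|\phi_b^Q(k)-\phi_b^{Q'}(k)|\le2m^{-1/8}$ for both arms $b$ and all $|k|\le3L$. Then, for $v,v'\in\mathcal V$,
$$B_a(Q,v')\le C\{B_a(Q,v)+B_a(Q',v')+L^{-1/2}\}.$$

*Proof.* The hypothesis gives $\|v'\|_Q^2\le\|v'\|_{Q'}^2+CL^6m^{-1/8}\le\|v'\|_{Q'}^2+C$. Put $\Delta=v'-v$ and $f_x=E_x\Delta$, with $E_x$ computed from $Q$. Then $\|v'\|_Q/\sqrt L$ and $\|\Delta\|_Q/\sqrt L$ obey the required bound. By the triangle inequality, it remains to bound $\sum_xs_x|f_x|$.

1. *A polynomial test function.* Let $\mathcal Y$ be the set of cells with $\theta_x\in[0,32L]^2$. We construct a polynomial $g$, of degree at most $L$ in each variable and bounded by one on this square, such that
$$\sum_{x\in\mathcal Y}s_x|f_x|\le\sum_{x\in\mathcal Y}s_xf_xg(\theta_x)+C\|\Delta\|_Q/\sqrt L.\tag{4}$$
   If $\mathcal Y$ has zero mass, take $g=0$.

   Otherwise, write each coordinate of a point of the square as $32L\sin^2(\alpha/2)$, with $\alpha\in[0,\pi]$. Perturb the two angles independently by the Jackson kernel. This is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $L$ and has second moment at most $C/L^2$ (DeVore and Lorentz, 1993, Chapter 7). The resulting random point $\Theta$ satisfies $E\|\sqrt\Theta-\sqrt\theta\|_2^2\le C/L$.

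   Draw $X\in\mathcal Y$ with probability proportional to $s_x$, and generate $\Theta$ from $\theta_X$. Let $\psi(\Theta)$ be the sign of $E[f_X\mid\Theta]$, and let $g(\theta)$ be the mean of $\psi(\Theta)$ when the perturbation starts at $\theta$. Then $|g|\le1$ on the square. Moreover, $g$ is an even trigonometric polynomial of degree at most $L$ in each angle, and hence a polynomial of that degree in each coordinate of $\theta$.

   Let $X'$ be a conditionally independent copy of $X$ given $\Theta$. Then
$$E|f_X|\le E\big|E[f_X\mid\Theta]\big|+E|f_X-f_{X'}|=E[f_Xg(\theta_X)]+E|f_X-f_{X'}|.$$
   The Poisson Hellinger bound and Cauchy–Schwarz give
$$|f_x-f_{x'}|\le\|\sqrt{\theta_x}-\sqrt{\theta_{x'}}\|_2\big(\sqrt{E_x\Delta^2}+\sqrt{E_{x'}\Delta^2}\big).$$
   The pair $(X',\Theta)$ has the law of $(X,\Theta)$. A second application of Cauchy–Schwarz therefore bounds $E|f_X-f_{X'}|$ by $C\{E[E_X\Delta^2]/L\}^{1/2}$. Multiplying by $\sum_{x\in\mathcal Y}s_x\le1$ proves (4).

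2. *Cells outside the square.* For such a cell, in either table, Chebyshev growth gives $|g(\theta_x)|\le e^{\lambda_x/8}$. The Poisson probability of $|k|\le L$ is at most $e^{-\lambda_x/2}$. These cells therefore contribute $O(L^2e^{-L})$ to the sums below. With
$$\Lambda(Q)=\sum_xg(\theta_x)\rho_x(Q,v'),$$
   and $\Lambda(Q')$ defined using the same $g$, inequality (4) gives
$$\sum_xs_x|f_x|\le\Lambda(Q)+B_a(Q,v)+C\|\Delta\|_Q/\sqrt L+C/L.$$
   We also have $\Lambda(Q')\le B_a(Q',v')+C/L$.

3. *Changing the table.* Write $g(\theta)=\sum_jg_j(\theta/(32L))^j$ in multi-index notation. The Chebyshev coefficients of $g$ on the square are at most $4$. A shifted Chebyshev polynomial of degree at most $L$ has coefficient $\ell^1$-norm at most $6^L$. Thus $\sum_j|g_j|\le4(L+1)^236^L$. For $|k|\le L$,
$$\theta^j\operatorname{Po}(k;\theta)=\frac{(k+j)!}{k!}\operatorname{Po}(k+j;\theta),\qquad\frac{(k+j)!}{k!}\le(2L)^{|j|}.$$
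   Hence $\Lambda$ is a fixed linear combination of the $\phi_b(k)$ with $|k|\le3L$. Its absolute coefficients sum to at most $CL^636^L$. Since $L\le(\log m)/40$,
$$|\Lambda(Q)-\Lambda(Q')|\le CL^636^Lm^{-1/8}\le C/L .$$
   Together with step 2, this proves the lemma. ∎

## B Multiscale lower bounds

The first lemma is a weighted inequality of Bernstein–Walsh type. Its constant does not depend on the degree.

**Lemma 5 (Weighted extrapolation).** Let $\nu\ge0$ and $\ell\ge1$ be integers. If a real polynomial $U$ of degree at most $\ell$ satisfies $|U(y)|\le y^\nu$ on $[1,1+\ell^2]$, then $|U(z)|\le C_\nu$ for complex $|z|\le1/2$.

*Proof.* The rational function $f(\zeta)=U(1-\zeta^2)/(1+\zeta)^{2\nu}$ has no pole in $\operatorname{Re}\zeta\ge0$. For real $|\omega|\le\ell$ we have $|f(i\omega)|\le1$. For $|\omega|>\ell$, Chebyshev growth gives $|f(i\omega)|\le(4\omega^2/\ell^2)^\ell$.

Take $\zeta=\sqrt{1-z}$ with $|z|\le1/2$. The Poisson-integral bound in the half-plane gives
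$$\log|f(\zeta)|\le C\int_\ell^\infty\frac{\ell\log(4\omega^2/\ell^2)}{\omega^2}\,d\omega=C\int_1^\infty\frac{\log(4u^2)}{u^2}\,du<\infty .\qquad∎$$

A level with $J$ atoms can repair $2J$ moments, while a polynomial needs only $J$ roots to vanish on it. The next construction exploits this factor of two repeatedly.

**Lemma 6 (Multiscale pair).** Fix integers $t\ge1$ and $2=J_0<\dots<J_{t-1}$. Put $k_0=3$ and $k_i=2J_i$ for $1\le i<t$. Put $D_i=J_0+\dots+J_i$ for $i<t$, and $D_t=D_{t-1}=D$. There are constants $c_*,C$, depending only on these integers, such that the following holds.

Let $\ell\ge1$ be an integer. Let $0<h=h_0<\dots<h_t\le1$ satisfy $h_i\le c_*h_{i+1}$ for $i<t$ and $h_i\le h_{i+1}^2$ for $i<t-1$. Define $\eta_0=\Phi_0=1$ and
$$\eta_{i+1}=\eta_i\Big(\frac{h_i}{h_{i+1}}\Big)^{k_i},\qquad\Phi_{i+1}=\Phi_i\Big(\frac{h_{i+1}}{h_i}\Big)^{D_i},$$
$$\beta=\eta_t\Phi_t,\qquad V=h\max_{0\le i\le t}\eta_i\Phi_i^2h_i^{-D_i}.$$
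Then there are probability measures $G_\pm$ on $[h,(1+\ell^2)h_t]$ and polynomials $F_\pm$, each a product of at most $D$ factors $1-\xi/z$ with $z\ge h$, with these properties.

- **(Moments.)** The moments of $G_+$ and $G_-$ agree through order $\ell$, and $\int\xi^2dG_\pm\le Ch^2$.
- **(Separation.)** $\int(h/\xi)\,d(G_+-G_-)\ge1/32$.
- **(Oracle polynomials.)** With $\xi^*=\max\{\xi,\sqrt\xi\}$,
$$\int|F_\pm|\,dG_\pm\le C\beta,\qquad h\int F_\pm(-\xi^*)^2\,dG_\pm\le CV.$$

*Proof.* Take $c_*\le1/16$. We build two positive measures as sums of levels $0,\dots,t$. In either measure, level $i<t$ will have at most $J_i$ atoms in $[h_i,4h_i]$ and mass at most $C\eta_i$. After level $i<t$ is added, the moments of orders below $k_i$ will agree.

1. *Start.* Level $0$ is the pair (2), with the first law assigned to $G_+$. The moments of orders $0,1,2$ agree. The means of $h/\xi$ are $1/2$ and $7/16$.

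2. *The remaining mismatch.* Let $\sigma$ be the difference of the two measures after level $i<t$. For $l<i$ we have $k_l\le k_i$, and hence $\eta_lh_l^{k_i}\le\eta_{l+1}h_{l+1}^{k_i}$. It follows that
$$\int(\xi/h_{i+1})^{k_i}\,d|\sigma|\le C\eta_{i+1}.$$
   On the support of $\sigma$ we have $\xi/h_{i+1}\le1/4$. For any polynomial $U$, subtract its Taylor terms of orders below $k_i$ and apply Cauchy's coefficient estimate. This gives
$$\Big|\int U(\xi/h_{i+1})\,d\sigma\Big|\le C\eta_{i+1}\max_{|z|\le1/2}|U(z)|.\tag{5}$$

3. *An intermediate level.* Suppose $i+1<t$. For degrees below $k_{i+1}$, equivalence of norms bounds the maximum in (5) by $C\max_{[1,2]}|U|$. The Hahn–Banach and Riesz theorems give a signed measure $\sigma'$ on $[h_{i+1},2h_{i+1}]$ with total variation at most $C\eta_{i+1}$ and the same moments as $\sigma$ below order $k_{i+1}$.

   By Gauss quadrature, each Jordan part of $\sigma'$ can be replaced by a positive measure with at most $J_{i+1}$ atoms in that interval, preserving these $2J_{i+1}$ moments. Add the negative part to $G_+$ and the positive part to $G_-$. This completes the induction step.

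4. *The last level.* If $i+1=t$, apply (5) to degrees at most $\ell$, and use Lemma 5 with $\nu=2D$. Hahn–Banach in the weighted supremum norm gives $\sigma'$ on $[h_t,(1+\ell^2)h_t]$ with the same moments as $\sigma$ through order $\ell$, and
$$\int(\xi/h_t)^{2D}\,d|\sigma'|\le C\eta_t.\tag{6}$$
   Add its Jordan parts as before, without quadrature, and divide both measures by their common mass.

   Levels $1,\dots,t$ have total mass at most $C\eta_1\le Cc_*^3$. A small $c_*$ therefore preserves the separation. The sequence $\eta_ih_i^2$ is nonincreasing, which together with (6) gives the second-moment bound.

5. *The polynomials.* Let $F_\pm$ vanish at the atoms of levels $0,\dots,t-1$ of $G_\pm$, with $F_\pm(0)=1$ and no other roots. For $y\ge0$,
$$|F_\pm(y)|\le F_\pm(-y)\le\prod_{l<t}(1+y/h_l)^{J_l}.$$
   Note that $\Phi_i=\prod_{l<i}(h_i/h_l)^{J_l}$. Only the last level contributes to $\int|F_\pm|dG_\pm$. There $|F_\pm(\xi)|\le C\Phi_t(\xi/h_t)^D$, so (6) gives the first bound.

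   On level $i<t$, we have $\xi^*\le4\sqrt{h_i}$. The factors with $i<l<t$ are bounded, because $\sqrt{h_i}\le h_l$. Hence $F_\pm(-\xi^*)^2\le C\Phi_i^2h_i^{-D_i}$. On the last level, $\xi^*\le\xi/\sqrt{h_t}$, so
$$F_\pm(-\xi^*)^2\le C\Phi_t^2h_t^{-D}(\xi/h_t)^{2D}.$$
   Summing over levels and using (6) gives the second bound. ∎

**Lemma 7 (From measures to tables).** In Lemma 6, take $\ell=\lceil\log(10N)\rceil$, and suppose $h\ge1/n$ and $h_t\le1/(2\cdot10^4\ell)$. There are $c_1\le1/2$ and $C_1,c,C$, depending only on $\epsilon$ and the integers $t,J_i$, with the following property. Let $n\ge C_1$, let $d_0$ be an integer with
$$C_1\le d_0\le\min\{d-1,\ c_1N/h\},$$
and put $M=d_0h/N$. Then there are nonempty $\mathcal Q_\pm\subset\mathcal Q_d$ and symmetric estimators $T_\pm$ with
$$\sup_{Q\in\mathcal Q_\pm}\operatorname{Risk}(T_\pm,Q)\le C\Big(\frac{1+MV}n+M^2\beta^2\Big),\qquad 
\inf_T\sup_{Q\in\mathcal Q_+\cup\mathcal Q_-}\operatorname{Risk}(T,Q)\ge cM^2.$$

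*Proof.* 1. *Tables.* Put $\kappa=\min\{1,(1-2\epsilon)/\epsilon\}$. Draw $\xi_1,\dots,\xi_{d_0}$ independently from $G_\pm$, and give rare cell $x$ the masses
$$s_{1x}=\xi_x/N,\qquad s_{0x}=(\xi_x+\kappa h)/N.$$
Its propensity lies in $[1/(2+\kappa),1/2]$, so overlap holds. The total rare mass $S$ has mean $\bar S\le CM$, the same under both signs, and variance at most $CMh/N$. Choose $c_1$ so small that $\bar S\le1/8$.

Write $\operatorname{av}$ for an average over rare cells. Call the draw good if
$$|S-\bar S|\le10^{-3}N^{-1/2},\qquad\Big|\operatorname{av}(h/\xi_x)-\int(h/\xi)\,dG_\pm\Big|\le\tfrac1{128},$$
$$\operatorname{av}|F_\pm(\xi_x)|\le C\beta,\qquad h\operatorname{av}F_\pm(-\xi_x^*)^2\le CV.$$
For small $c_1$ and large $C_1,C$, Chebyshev's and Markov's inequalities give a good draw probability at least $0.96$. Complete each good draw with a reservoir cell of mass $1-S\ge3/4$ and propensity $1/2$. Leave any other cells empty. The resulting tables form $\mathcal Q_\pm$.

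2. *The union is hard.* Set $\mu_{1x}=h/\xi_x$ in rare cells, and set all other regressions to zero. Then
$$\tau=M\{2+\kappa\operatorname{av}(h/\xi_x)\}.$$
The targets of the two good sets lie in intervals separated by at least $\kappa M/64$.

Consider a Poisson experiment with labeled intensity $100n$ and auxiliary intensity $100m$, in which the reservoir mass is held at $1-\bar S$. This experiment is defined for all draws, and its cells are independent.

In a rare cell every intensity is affine in $\xi$, with nonnegative slope. The slopes sum to $200$. The counts can therefore be generated from one $\mathrm{Poi}(200(\xi-h))$ variable by splitting it in fixed proportions and adding independent counts. Its mean is at most $\ell/50$. Expand the Poisson probabilities in powers of this mean and use the matched moments. The distance between the two mixtures in one cell is at most
$$\sum_{j>\ell}\frac{(\ell/25)^j}{j!}\le\sum_{j>\ell}(e/25)^j\le e^{-2\ell}.$$
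Since $d_0\le N^2$, the full mixtures are at total variation distance at most $0.01$.

For a good draw, restoring the reservoir mass $1-S$ changes the experiment by Hellinger distance at most $10\sqrt N|S-\bar S|\le0.01$. The restored experiment contains at least $n$ labeled and $m$ auxiliary records with probability at least $0.97$. Random ordered subsamples of these sizes then follow Assumption 1.

Suppose an estimator has risk at most $R$ on the union. Apply it to these subsamples and threshold midway between the two target intervals. Under either sign, the error probability is at most $0.08+R(128/(\kappa M))^2$. The two error probabilities sum to at least $0.99$, so $R\ge cM^2$.

3. *Each family is easy.* Fix a sign, and write $F=F_\pm=\sum_jf_j\xi^j$. The regressions are now arbitrary. Define the polynomials
$$W_1(\xi)=\kappa h\,\frac{1-F(\xi)}\xi,\qquad W_0(\xi)=\kappa h\,\frac{F(\xi)/F(-\kappa h)-1}{\xi+\kappa h}.$$
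Since $F(-\kappa h)\ge1$, direct substitution gives, in every rare cell,
$$\big|s_{ax}\{2+W_a(\xi_x)\}-p_x\big|\le h|F(\xi_x)|/N.\tag{7}$$
The roots of $F$ are at least $h$, so $|f_{j+1}|\le D|f_j|/h$. The coefficient of $\xi^j$ in either $W_a$ is consequently at most $Ch|f_{j+1}|$ in absolute value.

Pool the auxiliary records with the pairs $(X,A)$ of $\lfloor n/2\rfloor$ labeled records. The pool has size $m_*\ge\max\{N/3,2D\}$. Let $Z_x$ be its treated count in cell $x$. Define $\hat W_a$ by replacing $\xi^j$ in $W_a$ with $N^j(z)_j/(m_*)_j$, where $(z)_j$ is a falling factorial. Then $E\hat W_a(Z_x)=W_a(\xi_x)$.

For $j\le D$ we have $E[(Z_x)_j^2]\le C(\xi_x^*)^{2j}$. Also $(z+1)_j-(z)_j=j(z)_{j-1}$ and $\sum_j|f_j|y^j=F(-y)$. Therefore
$$E\hat W_a(Z_x)^2\le\frac{Ch^2F(-\xi_x^*)^2}{(\xi_x^*)^2},\qquad 
E\{\hat W_a(Z_x+1)-\hat W_a(Z_x)\}^2\le\frac{Ch^2F(-\xi_x^*)^2}{(\xi_x^*)^4}.\tag{8}$$
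The same bounds hold when $Z_x$ counts only $m_*-1$ records.

Average
$$(2A-1)Y\big\{2+\hat W_A(Z_X)\,1\{X\text{ is not the reservoir}\}\big\}$$
over the remaining labeled records. By (7), the bias is at most $CM\beta$. Use $p_x\le3\xi_x/N$, $\xi\le(\xi^*)^2$ and the first bound in (8). They show that the expected variance given the pool is at most $C(1+MV)/n$.

Efron–Stein and the second bound in (8) control the variance of the conditional mean by
$$C\sum_{x\le d_0}\frac{\xi_x^3h^2F(-\xi^*_x)^2}{N^2(\xi_x^*)^4}\le\frac{CMV}N,$$
because $\xi^3\le(\xi^*)^4$.

Finally, replace "the reservoir" by "a cell holding more than half of the pool", and project the average onto $[-1,1]$. The resulting estimator $T_\pm$ is symmetric. The replacement matters only if the reservoir fails to hold a majority. That event has probability at most $C/N$, so it adds at most $C/N$ to the risk. ∎

## C The relabeling benchmark

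*Proof of Theorem 1.* A symmetric estimator has the same risk at all relabelings of $Q$. Conversely, average any estimator over all permutations of the cell names. The average is symmetric. By convexity, its risk at $Q$ is at most the largest risk of the original estimator over the relabelings. This proves the identity and $\Gamma(n,m,d)\ge1$.

For the floor, fix $Q$ and put $u=1/(4\sqrt n)$. Take $\mu_{0x}=1/2$ and $\mu_{1x}=(1\pm u)/2$ for all $x$. The auxiliary laws agree, the labeled samples have squared Hellinger distance at most $2nu^2=1/8$, and the targets differ by $u$. The two-point bound gives $\operatorname{Risk}(T,Q)\ge c/n$. The upper bounds follow from (1). ∎

The upper bound in (1) is the only result of [S] used in the proofs.

## D Proofs of the main results

*Proof of Theorem 2.* For bounded $n$, the claim follows from $\operatorname{Risk}(\hat\tau,Q)\le4$ and Theorem 1. We may therefore use Appendix A.

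Let $\mathcal E$ be the event $Q\in\hat{\mathcal Q}$. Lemma 1 and Chebyshev's inequality give $\Pr(\mathcal E^c)\le CL^2m^{-1/4}\le C/L$. On $\mathcal E$, the minimization in Algorithm 1 ensures that $B_a(\hat Q_a,\hat v_a)\le\min_vB_a(Q,v)$. Lemmas 3 and 4, together with $nR^*(Q)\ge c$, yield
$$B_a(Q,\hat v_a)^2\le CnR^*(Q)/L\qquad\text{on }\mathcal E.\tag{9}$$

For fixed $|c_x|\le p_x$ and $j\in\{1,2\}$, summing Lemma 1 over $|k|\le L$ gives
$$E\sup_{v\in\mathcal V}\Big(\sum_xc_x\{v(K_x)^j-E_xv^j\}\Big)^2\le CL^{12}m^{-1/2}\le C/L.\tag{10}$$
This bound allows $\hat v_a$ to depend on the auxiliary counts.

Condition on the auxiliary sample. Before projection, the estimator has variance at most
$$\frac2n\sum_{a,x}s_{ax}\{w_a(K_x)^2+\hat v_a(K_x)^2\}.$$
By Lemma 2, (9), (10) and $L\le n$, the expectation of this quantity on $\mathcal E$ is at most $CnR^*(Q)/L$.

The conditional bias is the difference over the two arms of
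$$\sum_x\mu_{ax}\{s_{ax}w_a(K_x)-p_x+s_{1-a,x}E_x\iota_a\}
+\sum_x\mu_{ax}s_{ax}\{\hat v_a(K_x)-E_x\hat v_a\}
+\sum_x\mu_{ax}\rho_x(Q,\hat v_a).$$
The first two sums have mean square at most $C/L$, by Lemma 2 and (10). The third is controlled by (9).

Projection cannot increase the loss, and it bounds the loss on $\mathcal E^c$ by $4$. Thus $\operatorname{Risk}(\hat\tau,Q)\le CnR^*(Q)/L$. Finally, $n/L\le C(1+n/\log(eN))$. ∎

*Proof of Theorem 3.* Use Lemmas 6 and 7 with $t=1$ and $h_1=1/(2\cdot10^4\ell)$, where $\ell\asymp\log(eN)$. Then $\beta=h/h_1\le Ch\ell$ and $V=1/h$. The estimators $T_\pm$ are symmetric, so their risks bound $R^*$ on $\mathcal Q_\pm$. Whenever the lemmas apply,
$$\Gamma(n,m,d)\ge\frac{cM^2}{(1+M/h)/n+M^2h^2\ell^2}.\tag{11}$$

Let $d\ge nN$. Since $\Gamma\ge1$, we may assume that $\ell/n$ is below a small constant. Take $h=(n\ell^2)^{-1/3}$ and $d_0=\lfloor c_1N/h\rfloor$. Then $h\ge1/n$, the product $h\ell$ is small, $n$ is large, and $M\asymp1$. The lemmas apply, and (11) gives $c(n/\ell)^{2/3}$.

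Let $d\ge N$. We may similarly assume that $\ell/\sqrt n$ is small. Take $h=(n\ell^2)^{-1/4}$ and $d_0=N-1$, so that $M\asymp h$. Now (11) gives $cnh^2=c\sqrt n/\ell$. ∎

*Proof of Theorem 4.* 1. Choose
$$t=\lceil4/\delta\rceil,\quad q=4t+1,\quad J_i=2q^i,\quad h=n^{-1/t},\quad h_i=h^{q^{-i}},\quad\gamma=\frac1{2tq^t}.$$
Then $h_i=h_{i+1}^q$ and $h_t=n^{-2\gamma}$. For large $n$ and $\log N\le n^\gamma$, all scale conditions in Lemmas 6 and 7 hold. For $i<t$ we also have $h_i^{J_i}=h^2$, and for $1\le i<t$ we have $D_{i-1}\le J_i/(4t)$.

2. At each level $i<t$, $k_i-D_i\ge J_i/2$ and $h_i/h_{i+1}\le\sqrt{h_i}$. Therefore
$$\frac{\eta_{i+1}\Phi_{i+1}}{\eta_i\Phi_i}=\Big(\frac{h_i}{h_{i+1}}\Big)^{k_i-D_i}\le h^{1/2},$$
and $\beta\le h^{t/2}=n^{-1/2}$.

3. Similarly,
$$\frac{\eta_{i+1}\Phi^2_{i+1}}{\eta_i\Phi_i^2}=\Big(\frac{h_{i+1}}{h_i}\Big)^{2D_i-k_i}.$$
For $i=0$ this is at most $h^{-1}$. For $i\ge1$ it is at most $h_i^{-2D_{i-1}}\le h^{-1/t}$. Thus $\eta_i\Phi_i^2\le h^{-2}$ for all $i\le t$. Since $h_i^{-D_i}\le h^{-3}$, we obtain $V\le h^{-4}\le n^\delta$.

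4. Take $d_0=\min\{d-1,\lfloor c_1N/h\rfloor\}$, and suppose first that $d_0\ge C_1$. Lemma 7 gives risk at most $Cn^{-1+\delta}$ on each family. It also gives
$$\inf_T\sup_{Q\in\mathcal Q_+\cup\mathcal Q_-}\operatorname{Risk}(T,Q)\ge c\min\{1,(dh/N)^2\}.$$
This minimax risk is also at least $c/n$, by Theorem 1. Since $h^2\ge n^{-\delta}$, it is at least $cn^{-\delta}r(n,m,d)$. It is at least $c$ when $d\ge Nn^\delta$.

If $d_0<C_1$ and $n$ is large, then $d$ is bounded and $r(n,m,d)\le C/n$. Let both families consist of one table with a single occupied cell and propensity $1/2$. The estimator $2n^{-1}\sum_i(2A_i-1)Y_i$ and Theorem 1 give the two bounds. ∎

*Proof of Theorem 5.* If $\liminf(\log N_n)/n>0$, then eventually $m_n\ge n^5$, and Theorem 2 bounds the ratio. Theorem 1 covers the finitely many remaining $n$. If the lower limit is zero, Theorem 3 makes $\Gamma(n,m_n)$ diverge along a subsequence.

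If $\log N_n=n^{o(1)}$, Theorem 4 applies for every fixed $\delta$ and all large $n$. With Theorem 1 it gives
$$c_\delta\,n^{1-2\delta}\,r(n,m_n,d_n)\le\Gamma(n,m_n,d_n)\le Cn\,r(n,m_n,d_n).$$
These bounds are uniform in $d_n$, and $\sup_dr(n,m_n,d)=1$. Letting $\delta$ decrease to zero proves both remaining claims. ∎

## References

- [S] The source paper, on the minimax value of outcome annotation in a finite-alphabet causal experiment. Its title and authors are omitted from the supplied copy.
- Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S. and Suresh, A. T. (2012). Competitive classification and closeness testing. *COLT*.
- Armstrong, T. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*.
- Cai, T. and Low, M. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*.
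- DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.
- Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*.
- Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*.
- Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*.
- Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*.
- Orlitsky, A. and Suresh, A. T. (2015). Competitive distribution estimation: Why is Good–Turing good. *NeurIPS*.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.
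- Valiant, G. and Valiant, P. (2016). Instance optimal learning of discrete distributions. *STOC*.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
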